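# Resonators, but not integrators, can burst at arbitrarily deep resets in the Izhikevich model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lorentzian reductions of spiking networks send the reset potential to $-\infty$, which removes the usual bursting mechanism of the Izhikevich neuron. We ask whether a deep reset forbids bursting altogether. We assume a constant current, a reset at or below the vertex of the voltage nullcline, and a spike peak above an explicit bound. A burst is a periodic orbit whose resets fall on both sides of that nullcline. The answer changes exactly at the Bogdanov–Takens value $\beta=\alpha C_m$. Integrators ($\beta\le\alpha C_m$) never burst, whatever the current and the recovery jump, and have no periodic pattern with more than two spikes. Resonators ($\beta>\alpha C_m$) have attracting bursts of every size at every sufficiently deep reset, for suitable currents and jumps. The currents that allow bursting shrink to an explicit value as the reset is lowered, and we determine the width of this window up to constant factors.

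## I. Introduction

The exact firing-rate equations for quadratic integrate-and-fire networks [1] take the spike peak to $+\infty$ and the reset to $-\infty$. Their extensions to neurons with a recovery variable, such as the Izhikevich model [2], use the same limit [3–5].

Guerreiro, di Volo and Gutkin [3] pointed out that this limit has a price. They lowered the reset of a bursting neuron from $-55$ to $-70$ mV and obtained tonic spiking. To keep the bursts, they moved the nullclines together with the reset, or changed the neuron model. Their observation agrees with the standard picture of bursting, in which the reset lies to the right of the vertex of the voltage nullcline [6].

It leaves open whether the loss is unavoidable. If the subthreshold parameters are fixed and the reset is made very deep, can some current and some recovery jump still make the neuron burst?

Here we answer this question for constant input and a sufficiently high spike peak. We first put the model in a form that displays an invariant line. We then show that integrators reset below the vertex cannot burst, whereas resonators can do so at arbitrary depth. Finally, we measure the set of currents for which this happens. The proofs are in the appendices.

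## II. Izhikevich neuron with a subthreshold reset

In the notation of [3], the neuron obeys

$$
C_m\frac{dV}{dt}=a(V-V_r)(V-V_t)-u+I,\qquad \frac{du}{dt}=\alpha\big(\beta(V-V_r)-u\big), \tag{1}
$$

with $a,\alpha,C_m>0$. When $V$ reaches $V_{peak}$, we set $V\leftarrow V_{reset}$ and $u\leftarrow u+u_{jump}$. The constants $I$ and $u_{jump}$ may have either sign.

The vertex of the $V$-nullcline is at $V_0=(V_r+V_t)/2$. **Throughout the paper we assume**

$$
V_{reset}\le V_0,\qquad a(V_{peak}-V_0)\ge\max\left(\tfrac{33}{4}\alpha C_m,\ \beta\right). \tag{2}
$$

The second condition holds for every parameter set in Table I of [3].

The resting state is lost in a saddle-node bifurcation if $\beta<\alpha C_m$, and in a Hopf bifurcation if $\beta>\alpha C_m$ [2,7]. We call the neuron an *integrator* if $\beta\le\alpha C_m$ and a *resonator* otherwise.

### A. Normal form

We measure time in units of $2/\alpha$ and define

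$$
L=\frac{\alpha C_m}{4a},\qquad x=\frac{V-V_0}{L}-1,\qquad k=\frac{4\beta}{\alpha C_m}-2,\qquad \varepsilon=\frac{I-I_c}{aL^2},
$$

where

$$
I_c=a(V_0-V_r)^2+\beta(V_0-V_r)+\frac{\alpha C_m(4\beta-\alpha C_m)}{16a}. \tag{3}
$$

Eliminating $u$ from (1) gives

$$
\dot x=y,\qquad \dot y=(x-1)y+G(x),\qquad G(x)=x^2-kx+\varepsilon. \tag{4}
$$

Integrators have $k\le2$. The real zeros of $G$, when they exist, are denoted $x_-\le x_+$. If they are distinct, $(x_+,0)$ is a saddle.

Let the reset be at $x=-\ell$ and the peak at $x=p$. Assumption (2) says that $\ell\ge1$ and $p\ge\max(32,k+1)$. The reset rule becomes

$$
(p,y)\mapsto(-\ell,\,y-D),\qquad 2D=(p+1)^2-(\ell-1)^2+\frac{u_{jump}}{aL^2}. \tag{5}
$$

The function $h=y+x-k$ satisfies

$$
\dot h=xh+\varepsilon. \tag{6}
$$

At $I=I_c$ the line $y=k-x$ is therefore invariant. For $k>0$ it is the stable manifold of the saddle $(k,0)$, whose eigenvalues are $-1$ and $k$.

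### B. Return map and bursts

We say that $r$ *spikes* if the orbit of $(-\ell,r)$ reaches $x=p$, and we write $S(r)$ for the value of $y$ on arrival. Successive resets are the iterates of

$$
f(r)=S(r)-D.
$$

This is the adaptation map of [8] in a different coordinate.

In the terminology of [9], a reset is *sharp* if $r>0$ and *broad* if $r<0$. These lie below and above the $V$-nullcline, respectively. A **burst** is a cycle of $f$ containing both kinds of reset, as in the mechanism described in [3].

## III. Bursting under a subthreshold reset

### A. Integrators

**Theorem 1.** *Assume (2) and $\beta\le\alpha C_m$, and let $I$ and $u_{jump}$ be arbitrary. Once a spike is followed by a reset with $r\le0$, all later resets have $r\le0$. In particular, there is no burst. Every cycle of $f$ has period one or two.*

The spiny projection neuron simulated in [3] satisfies these hypotheses.

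### B. Resonators

**Theorem 2.** *Assume (2) and $\beta>\alpha C_m$. Suppose either that $\ell$ is sufficiently large, depending only on $k$, or that $\beta>\frac98\alpha C_m$. Then there are $\varepsilon^*=\varepsilon^*(k,\ell)>0$ and $\varepsilon^{**}>\varepsilon^*$ with the following properties.*

1. *For every $\varepsilon\in(\varepsilon^*,\varepsilon^{**})$ and every $n\ge2$, an open interval of values of $u_{jump}$ gives an attracting burst with one broad and $n-1$ sharp resets.*
2. *For fixed $n$, the jumps can be chosen so that, as $\varepsilon\downarrow\varepsilon^*$, one interspike interval tends to infinity and the other $n-1$ stay bounded.*

*These jumps are positive if $\ell\ge p+2$.*

All seven parameter sets in Table I of [3] have $\beta>\frac98\alpha C_m$. Each can therefore burst at any reset below $V_0$, once $I$ and $u_{jump}$ are adjusted.

The mechanism is the following. At $\varepsilon^*$, the stable manifold of the saddle is tangent to the reset line. A reset at $r$ then misses the manifold by a distance of order $r^2$. Passage near the saddle raises this distance to the power $\nu=|\lambda_-|/\lambda_+$, where $\lambda_\pm$ are the eigenvalues. The map thus behaves like $|r|^{2\nu}$, which is expanding near zero if $\nu<1/2$.

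As the reset is lowered, the tangent manifold approaches the invariant line, for which $\nu=1/k$. The condition $\nu<1/2$ becomes $k>2$, which is exactly the condition for a resonator.

### C. The limit of a deep reset

Let $\mathcal B$ be the set of $\varepsilon$ for which some $u_{jump}$ gives a burst, attracting or not. Put

$$
\kappa=\ell^{\,k-1}e^{-\ell},\qquad \omega=\kappa^{k/(k-2)}.
$$

We write $A\asymp B$ if $A/B$ lies between two positive constants.

**Theorem 3.** *Assume (2) and fix $k>2$. For sufficiently large $\ell$, we have $\varepsilon^*\asymp\ell^{\,k+1}e^{-\ell}$ and*

$$
(\varepsilon^*,\ \varepsilon^*+C^{-1}\omega)\ \subset\ \mathcal B\ \subset\ [\varepsilon^*-C\omega,\ \varepsilon^*+C\omega]. \tag{7}
$$

*The constants depend only on $k$. Part 1 of Theorem 2 holds throughout the interval on the left.*

The bursting currents therefore converge to $I_c$. The exponent $k/(k-2)$ diverges as the neuron approaches the integrator regime.

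**Corollary.** *Under (2), the following hold.*

1. *Fix a resonator, any value of $u_{jump}$ and any $n\ge2$. There is a sequence with $V_{reset}\to-\infty$, $V_{peak}\to+\infty$ and $I\to I_c$ along which the neuron has an attracting burst of $n$ spikes.*
2. *For every sufficiently large $\ell$, there are resonators that have no burst at depth $\ell$ for any $I$ and $u_{jump}$. By Theorem 2, they can burst when the reset is lowered far enough.*

### D. Limitations

Theorem 1 does not exclude cycles of period two with no sharp reset. Some authors call every cycle of period at least two a burst. With that convention, our dichotomy applies to patterns of three or more spikes.

The bursts of Theorem 2 require tuned parameters, and their long pause is spent near the saddle rather than at hyperpolarized voltages. We make no claim about noise or time-dependent input.

## IV. Discussion

Our results give a quantitative form to the observation made in [3]. Consider uncoupled resonators whose currents are Lorentzian with half-width $\Delta$. By (7), the fraction that can burst at a deep reset is at most $2CaL^2\omega/(\pi\Delta)$. Bursting thus disappears from the population exponentially fast, although no finite depth excludes it for individual cells.

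The same statements apply in asynchronous states of a conductance-based network, provided (2) still holds. A constant synaptic conductance shifts $V_0$ and the effective current but leaves $k$ unchanged.

The adaptation map was studied by Touboul and Brette [8], who related its cycles to spike patterns. Foxall and colleagues [10] used transverse contraction to obtain sufficient conditions for regular spiking. They treated two examples without equilibria and, by additional estimates, one example with equilibria. Theorem 1 also rests on transverse estimates, but it covers all currents, including those at which the map has unbounded slope and is not a contraction.

Rubin and colleagues proved that bursts of every period occur for slow adaptation, with no equilibrium and a reset to the right of the vertex [6]. Their companion paper [11] is the closest work to Theorem 2. There the reset line crosses a spiralling stable manifold transversally, and passage near the saddle gives the map infinite slopes. Shlizerman and Holmes [12] studied how the reset interacts with the basin of the resting state. We use a tangency instead of a crossing, and follow it to infinite depth.

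Several of our tools are known. Lemma 3 is the classical estimate for passage near a saddle (compare [11]), and Lemma 6 is a standard argument for unimodal families. The threshold $\nu=1/2$ for a quadratic tangency also appears in inclination-flip bifurcations [13]. Part 1 of the Corollary uses the logarithmic growth of $u$ during a spike, found by Touboul [14].

In summary, under (2), the ratio $\beta/(\alpha C_m)$ decides both how the neuron leaves its resting state and whether it can burst at arbitrarily deep resets.

## Appendix A: Structure of the return map

Where $y>0$, orbits are graphs of solutions of

$$
y'=x-1+G/y. \tag{A1}
$$

Since $(y^2/2)'=(x-1)y+G$, a positive solution followed forward can reach zero only where $G\le0$. Two positive solutions satisfy

$$
(y_2-y_1)'=-\frac{G}{y_1y_2}(y_2-y_1), \tag{A2}
$$

$$
(y_2^2-y_1^2)'=\frac{2(x-1)}{y_1+y_2}(y_2^2-y_1^2). \tag{A3}
$$

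If they belong to different currents, $2(\varepsilon_2-\varepsilon_1)$ is added to the right side of (A3). Solutions therefore increase with $\varepsilon$. We also use the energy

$$
H=\frac{y^2}{2}-\int_{-\ell}^xG,\qquad \dot H=(x-1)y^2. \tag{A4}
$$

**Lemma 1.**

*(i) If some $r\le0$ spikes, then either $G>0$ on $[-\ell,\infty)$ or $x_->0$. The orbit of a spiking $r<0$ makes a half turn and returns to the reset line at a height $P(r)\in(0,|r|]$. The function $P$ is decreasing, and we set $P(0)=0$.*

*Now suppose that $k\le2$, or that $k$ lies in a bounded set and $\ell$ is large.*

*(ii) Every spiking orbit with $r\ge0$ has $y>0$ on $(-\ell,p)$. Hence $S$ increases on the spiking $r\ge0$ and decreases on the spiking $r\le0$.*

*(iii) If $r=f(r')\le0<f(r)$, then $0<x_-<x_+$ and $x_+>1$, and there are spiking values $0\le r_1<r_2$ with*

$$
S(r_2)-S(r_1)>r_2. \tag{A5}
$$

*Proof.* (i) Suppose $x_-\le0$, so that $k\le x_+$. For $j\in[x_-,x_+]$ with $j\ge k$, the wedge

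$$
W_j=\{x\le j,\ x+y\le j\}
$$

is forward invariant. Indeed, $\dot x\le0$ on its vertical edge, and on its other edge

$$
\dot x+\dot y=(j-k)x+\varepsilon\le G(j)\le0 .
$$

Take $j_0=\min(x_+,\max(k,0))$, which is less than $p$. If $x_+\ge-\ell$, then $W_{j_0}$ contains every reset with $r\le0$, and none of these spikes. This leaves the two stated alternatives.

If $x_+<-\ell$, then $j_0=x_+$, and a spiking orbit must turn before reaching $x_+$. In the other remaining cases $G>0$ on $x\le-\ell$. The turn therefore always occurs where $G>0$, and the orbit then returns to the reset line. Equation (A4) gives $P(r)\le|r|$, and $P$ is decreasing because orbits do not cross.

(ii) Suppose that the first positive arc ends at $(x_0,0)$ with $x_0<p$. Then $x_0\in[x_-,x_+]$. If $x_-\le0$, the orbit is trapped in $W_j$ with $j=\max(j_0,x_0)$. If $(x_0,0)$ is an equilibrium, there is no spike either.

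Otherwise $0<x_-<x_0<x_+$, and the next positive arc can only start to the left of $x_-$. It suffices to show that later arcs never rise above the first one.

For $k\le2$, put $F=\frac12(x-x_-)(2-x-x_-)$ and $E=\frac12(y+F)^2-\int_{x_-}^xG$. Then

$$
\dot E=FG=\tfrac12(x-x_-)^2(x-x_+)(2-x-x_-)\le0\qquad\text{for }x\le x_+,
$$

because $x_-+x_+=k\le2$. Since $E=y^2/2$ at $x=x_-$, successive rightward crossings of $x_-$ occur at nonincreasing heights.

For bounded $k$, the equation for $y^2/2$ bounds $|y|$ on the leftward arc while $x\ge1$. Equation (A4) then bounds the turning point independently of $\ell$. For large $\ell$, every later arc starts in $(-\ell,x_-)$, hence below the first arc.

The monotonicity of $S$ now follows from the ordering of solutions and from $S(r)=S(P(r))$ for $r\le0$.

(iii) We have $S(r)-S(r')=f(r)-r>|r|$. Take $r_2=P(r)$, and take $r_1=r'$ if $r'\ge0$ and $r_1=P(r')$ otherwise. This gives (A5).

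Let $y_1,y_2$ be the corresponding solutions. By (A3),

$$
(y_2^2-y_1^2)(1)\le r_2^2-r_1^2\le r_2^2. \tag{A6}
$$

If $G\ge0$ on $[1,\infty)$, then (A2) and (A6) give $S(r_2)-S(r_1)\le(y_2-y_1)(1)\le r_2$, contradicting (A5). So $G$ is negative somewhere in $x>1$, and (i) gives $x_->0$. ∎

## Appendix B: Absence of bursts for integrators

**Lemma 2.** *Let $k\le2$ and $0<x_-<1<x_+$. If $y_1<y_2$ solve (A1) and are positive on $[1,p]$, then*

$$
(y_2-y_1)(p)\le\sqrt{(y_2^2-y_1^2)(1)} .
$$

*Proof.* Since $G<0$ on $[1,x_+)$, the stable manifold of the saddle is a positive graph $y_s$ over that interval. The solutions that are positive on $[1,p]$ are those with $y(1)>y_s(1)$. For such a solution, define

$$
Q(x)=y(1)\exp\int_1^x G/y^2 .
$$

By (A2), $\partial y(p)/\partial y(1)=y(1)/Q(p)$. We claim that

$$
Q(p)^2\ge y(1)^2-y_s(1)^2. \tag{B1}
$$

Integrating with respect to $y(1)$ and using $\sqrt B-\sqrt A\le\sqrt{B-A}$ then proves the lemma.

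*Before the saddle.* The function $q=y+x-x_+$ satisfies $\dot q=xq+x_-(x_+-x)$. Once positive on $[1,x_+)$, it increases and cannot tend to zero. Hence $y_s\le x_+-x$, which means that $-G/y_s\ge x-x_-$.

Put $A=y-y_s$. From (A2) and $(\log(Q/y))'=-(x-1)/y$, we obtain on $[1,x_+)$

$$
\left(\log\frac{AQ^2}{y^2}\right)'=\frac1y\left(-\frac{G}{y_s}-2(x-1)\right)\ge\frac{2-x-x_-}{y}\ge0 .
$$

Thus $Q(x_+)^2\ge A(1)\,y(x_+)$. Moreover $A$ increases, so $A(1)\le y(x_+)$. It follows that

$$
y(1)^2-y_s(1)^2=A(1)\big(A(1)+2y_s(1)\big)\le Q(x_+)^2\left(1+\frac{2y_s(1)}{y(x_+)}\right). \tag{B2}
$$

*Rescaling.* Let $\rho=(x_+-x_-)/2$, so that $x_+-1\le\rho<1$. Put $x=x_++\rho z$ and $y=\rho^{3/2}w$. The point $x=1$ corresponds to some $z_0\in[-1,0)$, and $x=p$ to a value $z\ge30$. For $z\ge z_0$,

$$
\frac{dw}{dz}=e(z)+\frac{z(z+2)}{w},\qquad 0\le e(z)\le1+z,\qquad \frac{G\,dx}{y^2}=\frac{z(z+2)\,dz}{w^2},
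$$

where $e=(x-1)/\sqrt\rho$.

Since $e\ge0$, we have $w_s(z_0)^2\le2\int_{-1}^0|z(z+2)|\,dz=\frac43$, so $w_s(z_0)<\frac65$. Write $w(0)=2\delta$ and $J=\int_{x_+}^pG/y^2$. By (B2), the claim (B1) holds whenever

$$
2J\ge\log\left(1+\frac{6}{5\delta}\right). \tag{B3}
$$

For $z\ge0$, the function $2\delta+2z+\frac35z^2$ is a supersolution, because $(1+\frac z5)(2+\frac35z)\ge z+2$. Therefore

$$
w\le2\delta+2z+\tfrac35z^2\le(\delta+z)\left(2+\tfrac35z\right). \tag{B4}
$$

*The case $\delta\le2$.* Using (B4) and $2(z+2)(z+5)\ge5(2+\frac35z)^2$, we get

$$
2J\ge\int_0^{30}\frac{5z}{5+z}\,\frac{dz}{(\delta+z)^2}.
$$

On the other hand,

$$
\log\left(1+\frac6{5\delta}\right)=\int_0^\infty\frac{\min(z,6/5)}{(\delta+z)^2}\,dz,
$$

and the part of this integral beyond $30$ is at most $1/25$.

The function $N(z)=5z/(5+z)-\min(z,6/5)$ is negative for $0<z<30/19$ and positive afterwards. The weight $z^2/(\delta+z)^2$ is increasing, and at $z=30/19$ it is at least $(15/34)^2$. Finally,

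$$
\int_0^{30}\frac{N}{z^2}\,dz=\log\frac{25}7-\frac{24}{25}>0.3 .
$$

Hence $\int_0^{30}N/(\delta+z)^2\,dz>0.3\,(15/34)^2>1/25$, which proves (B3).

*The case $\delta\ge2$.* On $[z_0,0]$ we have $dw/dz\le1+z$, so $w\ge2\delta-\frac12$. On $[0,2]$, (B4) gives $w\le2\delta+\frac{32}5\le3(2\delta-\frac12)$. Consequently,

$$
\int_1^pG/y^2\ge\frac{1}{(2\delta-\frac12)^2}\left(\frac19\cdot\frac{20}3-\frac23\right)>0 .
$$

Thus $Q(p)>y(1)$, and (B1) holds in this case too. ∎

**Proof of Theorem 1.** Suppose that $r=f(r')\le0<f(r)$. Lemma 1(iii) and $k\le2$ give $0<x_-<1<x_+$. Lemma 2 and (A6) then give $S(r_2)-S(r_1)\le r_2$, contradicting (A5).

A cycle therefore lies entirely in $r>0$, where $f$ increases, or entirely in $r\le0$, where $f$ decreases. Its period is at most two. ∎

## Appendix C: Estimates for resonators

Here $k\ge2$ and $\varepsilon\ge0$. For $\varepsilon<k^2/4$, put $\sigma=\sqrt{k^2-4\varepsilon}$. The saddle has trace $\tau=(k-2+\sigma)/2>0$ and determinant $-\sigma$. Thus $0<\nu<1$ and $(1-\nu)^2/\nu=\tau^2/\sigma$, so that

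$$
\nu<\tfrac12\iff(k-2+\sigma)^2>2\sigma. \tag{C1}
$$

This holds for every $\sigma>0$ if $k>5/2$, since $(k-2+\sigma)^2\ge4(k-2)\sigma$.

On $x\le-1$ we have $G\ge x^2$, so every $r<0$ makes a half turn. By (6), a rightward arc that starts with $h\le0$ keeps $h\le\varepsilon/|x|$ in this region. That is,

$$
y\le k+|x|+\varepsilon/|x|\qquad(x\le-1). \tag{C2}
$$

In particular, $P$ is bounded. We also have

$$
P(-r)\ge r/2\qquad(0<r\le1/8). \tag{C3}
$$

To see this, let the orbit turn at $x=-m$. Equation (A4) gives $|y|\le r$ and $m(m-\ell)\le\int_\ell^m\xi^2\,d\xi\le r^2/2$. The energy lost in the half turn is then at most $4m(m-\ell)r\le2r^3$, so $P(-r)^2\ge r^2(1-4r)$.

**Lemma 3.** *Suppose that the stable manifold is a positive graph $y_s$ over $[0,x_+)$. Let $T(s)$ be the value at $p$ of the solution with $y(0)=y_s(0)+s$. Then $T'(s)\asymp s^{\nu-1}$ for $0<s\le1$. The constants are uniform in $p$ and locally uniform in $(k,\varepsilon)$.*

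*Proof.* Extend $y_s$ smoothly through the saddle to a point $x_1$ slightly beyond $x_+$. We have $y>y_s$ before $x_+$ and $y'\ge\tau$ after it. So $y\ge C^{-1}|x-x_+|$ on $[0,x_1]$, and $\int|x-x_+|\,dt\le C$ along this arc.

The difference $A=y-y_s$ satisfies

$$
\dot A/A=x-1-y_s'=\lambda_++O(|x-x_+|),
$$

and $A(x_1)\asymp1$. The transit time is therefore $\lambda_+^{-1}\log(1/s)+O(1)$. Consequently,

$$
\frac{\partial y(x_1)}{\partial s}=\frac{y(0)}{y(x_1)}\exp\int(x-1)\,dt\asymp s^{-\tau/\lambda_+}=s^{\nu-1}.
$$

Beyond $x_1$, the inequality $y'\ge x-1$ gives $0\le\int_{x_1}^\infty G/y^2\le C$. By (A2), the rest of the orbit contributes a factor $\asymp1$. ∎

**Lemma 4.** *For $k>2$ and $\ell\ge1$, there is $\varepsilon^*\in(0,k^2/4)$ at which the orbit of $(-\ell,0)$ tends to the saddle with $y>0$. For $\varepsilon>\varepsilon^*$, this orbit is a positive graph over $(-\ell,\infty)$.*

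*Proof.* Let $U$ be the set of $\varepsilon\ge0$ for which the orbit is a positive graph over $(-\ell,\infty)$. It is open, and it contains every number larger than one of its elements.

We have $0\notin U$, because $y<k-x$ when $\varepsilon=0$. We have $k^2/4\in U$, because $y$ could then vanish only at $k/2>1$, whereas $y'>0$ on $(1,k/2)$.

At $\varepsilon^*=\inf U$, the arc ends at some $x_0\in[x_-,x_+]$. If $x_-<x_0<x_+$, it crosses $y=0$ transversally. If $x_0=x_-$, it converges monotonically to an equilibrium with positive determinant, which must be a sink. Both behaviours persist for slightly larger $\varepsilon$, which is impossible. Hence $x_0=x_+$.

Finally, $\varepsilon^*\ne0$, because the line $y=k-x$ misses $(-\ell,0)$. ∎

Let $Z(r)$ be the height at $x=0$ of the orbit of $(-\ell,r)$, for $r\ge0$.

**Lemma 5.** *Let $2<k\le k_1$ and let $\ell$ be large. The following hold with constants depending only on $k_1$.*

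*(i) If $0\le\varepsilon\le k^2/4$ and $0\le r\le k+\ell$, then $y\le C(1+|x|)$ on $[-\ell,0]$, and $Z(r)-Z(0)\asymp\kappa r^2$.*

*(ii) There is $\varepsilon_0>0$ such that Lemma 3 applies uniformly for $0\le\varepsilon\le\varepsilon_0$. In this range the gap $\gamma=Z(0)-y_s(0)$ satisfies $\gamma\le\frac12$ and $\gamma\asymp\varepsilon-\varepsilon^*$. Moreover, $\varepsilon^*\asymp\ell^2\kappa$.*

*Proof.* (i) The orbit starts with $h\le0$, so (C2) applies. It gives

$$
\int_{-\ell}^{-1}\frac{dx}{y}\ge\log\ell-C,\qquad \int_{-\ell}^{-1}\frac{1-x}{y}\,dx\ge\log\frac1\kappa-C .
$$

We next prove the matching upper bound for the second integral. Let $h_-=\max(-h,0)$. By (6), $\dot h_-\le-|x|h_-$. Since $y\le k+|x|$ wherever $h_->0$, it follows that

$$
h_-(x)\le(k+\ell)\,e^{-(x+\ell)/(k+1)}\qquad(x\le-1).
$$

Splitting the arc at $x=-\ell/2$, we get

$$
\int h_-\,dt\le\int\frac{-dh_-}{|x|}\le\frac{2h_-(-\ell)}{\ell}+h_-(-\ell/2)\le C .
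$$

The identity $1-x=y-(k-1)-h$ now gives the upper bound.

For large $\ell$ we also have $k\le y(-1)\le C$. On $[-1,0]$ the inequality $y'\ge x-1$ keeps $y\ge\frac12$, so $y\asymp1$ there. Altogether,

$$
\int_{-\ell}^0\frac{1-x}{y}\,dx=\log\frac1\kappa+O(1).
$$

Apply (A3) to the orbits of $0$ and $r$. As their mean lies between them, we obtain $Z(r)^2-Z(0)^2\asymp\kappa r^2$, which proves (i).

(ii) For small $\varepsilon$ and $2\le k\le k_1$, the stable manifold over $[0,x_+]$ is a smooth perturbation of $y=k-x$. Lemma 3 therefore applies uniformly.

Take $\varepsilon_1<\varepsilon_2$, and use (A3) for $w=y_2^2-y_1^2$, with the extra term $2(\varepsilon_2-\varepsilon_1)$.

- For the two orbits of $(-\ell,0)$, the coefficient in (A3) is at most $-1/C$ on $[-\ell,0]$. Hence $0\le w(0)\le C(\varepsilon_2-\varepsilon_1)$.
- For the two stable manifolds, $w<0$ at $x_+(\varepsilon_2)$, and hence to its left. On $[0,1]$ we then have $w'\ge2(\varepsilon_2-\varepsilon_1)$, so $w(0)\le-2(\varepsilon_2-\varepsilon_1)$. Smooth dependence gives $|w(0)|\le C(\varepsilon_2-\varepsilon_1)$.

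Thus $\gamma(\varepsilon_2)-\gamma(\varepsilon_1)\asymp\varepsilon_2-\varepsilon_1$.

At $\varepsilon=0$ the stable manifold is the orbit of $r=k+\ell$, so (i) gives $-\gamma(0)\asymp\ell^2\kappa$. Hence $\gamma$ has a zero of order $\ell^2\kappa$, and by Lemma 4 this zero is $\varepsilon^*$. Decreasing $\varepsilon_0$ ensures that $\gamma\le\frac12$. ∎

## Appendix D: Construction of bursts

**Lemma 6.** *Let $f_\mu=\phi_\mu-b_\mu$, for $\mu\in[\mu_0,\mu_1]$, be a continuous family of maps of $\mathbb R$. Assume that $b_\mu>0$, $\phi_\mu\ge0$, $\phi_\mu(0)=0$, and that $\phi_\mu$ increases on $[0,\infty)$. Suppose that*

$$
\phi(\pm b)\ge2b\ \text{ at }\mu_0,\qquad \phi(-b)<b\ \text{ at }\mu_1 .
$$

*Then for each $n\ge2$ there is a smallest $\mu_n$ with $f^n(0)=0$, and $\mu_0<\mu_n<\mu_{n-1}$. If the family is $C^1$, then for $\mu$ slightly below $\mu_n$ there is an attracting cycle with one negative and $n-1$ positive points.*

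*Proof.* At $\mu_0$ we have $f^2(0)\ge b$, and $[b,\infty)$ is invariant. So $f^n(0)>0$ for all $n\ge2$. At $\mu_1$ we have $f^2(0)<0$, which gives $\mu_2$. At $\mu_n$ we have $f^{n+1}(0)=-b<0$, which gives $\mu_{n+1}<\mu_n$.

At $\mu_n$, the cycle of $0$ satisfies $f(0)<0$ and $f^j(0)>0$ for $2\le j<n$. In a $C^1$ family its multiplier is zero, so it persists and attracts. Just below $\mu_n$ we have $f^n(0)>0$, while $f^n(r)-r$ decreases near $0$. The continued periodic point is therefore positive. ∎

**Proof of Theorem 2.** At $\varepsilon^*$ we have $\nu<1/2$. For $\beta>\frac98\alpha C_m$, that is $k>5/2$, this follows from (C1). For $k>2$ and large $\ell$, it follows from $\varepsilon^*\to0$, which gives $\nu\to1/k$.

For $\varepsilon>\varepsilon^*$ every $r$ spikes, and $S$ is smooth with its minimum at $0$. It is bounded on $r\le0$ by (C2). At $\varepsilon^*$ every $r\ne0$ spikes, and we put $S(0)=T(0+)$. In both cases let $\phi=S-S(0)$.

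As $\varepsilon\downarrow\varepsilon^*$, the function $S$, and hence $\phi$, converges locally uniformly. Away from $0$ this is continuous dependence, and near $0$ Lemma 3 bounds the oscillation of $S$ uniformly.

At $\varepsilon^*$, the orbit of $(-\ell,0)$ reaches $x=0$ in finite time. So (A3) gives $Z(r)-Z(0)\ge C^{-1}r^2$ for small $r>0$. By Lemma 3 and (C3),

$$
\phi(\pm r)\ge C^{-1}r^{2\nu}.
$$

Since $2\nu<1$, we can choose a small $b_0>0$ with $\phi(\pm b_0)>2b_0$. We can also choose $b_1>b_0$ with $\phi(-b_1)<b_1$. Both inequalities persist for $\varepsilon$ slightly above $\varepsilon^*$.

Lemma 6, with parameter $b=D-S(0)\in[b_0,b_1]$, now proves part 1. Since $D>0$, equation (5) gives $u_{jump}>0$ when $\ell\ge p+2$.

For part 2, apply Lemma 6 at $\varepsilon^*$ itself, and let $b_n$ be the resulting values. Choose $b'\in(b_n,b_{n-1})$ close enough to $b_{n-1}$ that $f^n(0)<0$. For $b\in[b_0,b']$, the points $f^j(0)$ with $1\le j<n$ stay in a compact set not containing $0$.

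These two facts persist for $\varepsilon$ near $\varepsilon^*$, so $b_n(\varepsilon)<b'$. Take $b$ just below $b_n(\varepsilon)$, so close that one point of the attracting cycle tends to $0$ as $\varepsilon\downarrow\varepsilon^*$. The orbit of this point follows the stable manifold for a time that tends to infinity. The other $n-1$ points stay in a compact set not containing $0$, so they spike in bounded time. ∎

## Appendix E: Width of the bursting window

### 1. Necessary conditions

Let $2<k\le k_1$, let $\ell$ be large, and suppose that a burst exists. Constants in this subsection depend only on $k_1$.

Lemma 1(iii) gives $0<\varepsilon<k^2/4$ and values $r_1<r_2$ satisfying (A5). The value $k+\ell$ spikes, since its orbit enters $h>0$ by (6). Lowering $r_1$ to this value if necessary preserves (A5), so we may assume $r_1\le k+\ell$. Let $d=y_2-y_1$.

*The value $r_2$ is bounded.* By (A2), $d$ increases only on $[x_-,x_+]$. There $d'\le|G|/y_1=x-1-y_1'$, and $y_1$ is bounded. Hence $d(p)\le d(0)+C_1$. Since $d(p)>r_2\ge d(-\ell)$, the total decrease of $d$ on $[-\ell,0]$ is less than $C_1$.

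If $d(0)\ge1$, then throughout $[-\ell,-1]$ we would have

$$
-d'\ge\frac{G}{y_1(y_1+1)}\ge\frac1C,
$$

which is impossible for large $\ell$. Therefore $d(0)<1$ and $r_2<1+C_1$. Lemma 5(i) now gives

$$
d(0)\le q:=Z(r_2)-Z(0)\asymp\kappa r_2^2 .
$$

*The current satisfies $\varepsilon<\varepsilon_0$.* Otherwise $y_1$ lies above the orbit of $(-\ell,0)$ for the current $\varepsilon_0$. By Lemma 5(ii), that orbit passes a fixed distance above its stable manifold, so $y_1\ge1/C$ on $[0,k]$. Equation (A2) then gives $d(p)\le C\kappa r_2^2<r_2$, a contradiction.

*Passage near the saddle.* The numbers $s_i=Z(r_i)-y_s(0)$ satisfy $\max(\gamma,0)\le s_1<s_2=\gamma+q\le1$. By (A5) and Lemma 3,

$$
r_2\le C(s_2^\nu-s_1^\nu).
$$

The right side is at most $Cq^\nu$, and at most $Cq\gamma^{\nu-1}$ if $\gamma>0$. We conclude that

$$
r_2\le C(\kappa r_2^2)^\nu,\qquad -C\kappa r_2^2\le\gamma\le C(\kappa r_2)^{1/(1-\nu)}. \tag{E1}
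$$

In particular $|\gamma|\le C\kappa$, so Lemma 5(ii) gives

$$
\varepsilon\asymp\ell^2\kappa. \tag{E2}
$$

### 2. Proof of Theorem 3

Fix $k>2$. The estimate for $\varepsilon^*$ is Lemma 5(ii). Whenever $\varepsilon=O(\ell^2\kappa)$, we have $\nu=1/k+O(\ell^2\kappa)$. Replacing $\nu$ by $1/k$ in a power of $\kappa$ then costs only a constant factor.

If a burst exists, the first inequality in (E1) gives $r_2\le C\kappa^{1/(k-2)}$. The second then gives $|\gamma|\le C\omega$. This proves the right inclusion in (7).

For the left inclusion, let $\theta$ be a small constant, suppose that $0<\gamma\le\theta^3\omega$, and put $b_0=\theta\kappa^{1/(k-2)}$. By Lemma 5(i),

$$
Z(b_0/2)-Z(0)\asymp\theta^2\omega,
$$

and this exceeds $\gamma$ if $\theta$ is small. Lemma 3 and (C3) give

$$
\phi(\pm b_0)\ge C^{-1}(\theta^2\omega)^\nu\asymp\theta^{2\nu-1}b_0 .
$$

Since $2\nu-1$ is negative and bounded away from zero, a small $\theta$ ensures that

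$$
\phi(\pm b_0)\ge2b_0\qquad\text{for every admissible }p. \tag{E3}
$$

Lemma 6 now applies as in the proof of Theorem 2. ∎

### 3. Proof of the Corollary

*Part 1.* Take $\ell$ large and $\varepsilon$ in the left interval of (7), which does not depend on $p$. We use $p$ as the parameter in Lemma 6.

Let $y$ be the orbit of $(-\ell,0)$, and put $v(x)=\frac12(x+1)^2-y(x)$. By (5),

$$
b(p)=D-S(0)=v(p)-\tfrac12(\ell-1)^2+\frac{u_{jump}}{2aL^2}.
$$

On any fixed bounded range of $p$, this is negative once $\ell$ is large.

We claim that $b(p)\to\infty$ as $p\to\infty$. Since $y'\ge x-1$ beyond $x_+$, the ratio $G/y$ is bounded there, and so $y\sim x^2/2$. Then $v'=2-G/y\to0$, which gives $v=o(x)$. It follows that

$$
v'=\frac{(k+2)x+1-\varepsilon-2v}{y}\sim\frac{2(k+2)}{x},
$$

which proves the claim.

By (C2) and (A2), $\phi$ is bounded on $r\le0$ uniformly in $p$. Choose $p_1$ with $b(p_1)$ larger than both this bound and $b_0$. Let $p_0$ be the last value below $p_1$ at which $b=b_0$.

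By (E3), Lemma 6 applies on $[p_0,p_1]$ and gives an attracting burst of $n$ spikes. As $\ell\to\infty$, we have $p_0\to\infty$ and $\varepsilon\to0$.

*Part 2.* Take $k_1=3$ and fix a large $\ell$. By (E2), any burst with $2<k\le3$ has $\varepsilon$ in the compact interval $[\ell^3e^{-\ell}/C,\ \varepsilon_0]$.

At $k=2$ we have $\sigma<2$ on this interval, so $\nu>1/2$. The same inequality holds for all $k$ sufficiently close to $2$. For these $k$, the first inequality in (E1) implies $r_2\le C\sqrt\kappa\,r_2$, which is impossible for large $\ell$. ∎
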